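# Multi-commodity flow bounds for asymmetric vehicle routing with load-dependent costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *Capacitated Vehicle Routing Problem* with an unlimited fleet, when the cost of each arc is a non-decreasing concave function of the load carried along it. Costs may be asymmetric, but must satisfy the triangle inequality at every load. For $n$ customers and capacity $Q$, we give a *multi-commodity flow* relaxation of size $O(n^3\log Q)$, and a polynomial-time algorithm that rounds it with a loss of a factor $O((\log\log Q)^2)$. We also prove that, unless $\mathcal P=\mathcal{NP}$, no pseudo-polynomial algorithm or lower bound comes within a constant factor of the optimum. This holds even for unit demands and costs proportional to distance times gross weight. In that special case, the set partitioning relaxation with elementary routes has integrality gap $\Omega(\log\log\log Q)$.

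*Keywords:* Vehicle routing, Load-dependent costs, Multi-commodity flows, Integrality gap

## 1. Introduction

In the *Capacitated Vehicle Routing Problem* (CVRP), an arc costs the same whether the vehicle is full or empty. Fuel consumption, however, grows with weight. Kara, Kara, and Yetis (2007) therefore proposed charging each arc its length times the gross weight of the vehicle. Later models let the effect of weight vary from arc to arc, to account for gradients (Bektaş & Laporte, 2011). Gradients and one-way streets also make the costs asymmetric.

Letchford and Salazar-González (2015) developed strong *multi-commodity flow* (MCF) formulations of the CVRP, whose relaxations can be solved in polynomial or pseudo-polynomial time. They named load-dependent costs as a setting where commodity variables arise naturally, and suggested adapting their formulations to it. We ask how good a tractable bound can be in that setting.

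One might expect a constant factor. Under the triangle inequality, constant-factor approximations are known for asymmetric costs that do not depend on load, for the symmetric version of the model of Kara et al., and for the asymmetric single-vehicle latency problem (see Section 2). We show that this expectation is false, but only narrowly.

There are three main results. First, we give a polynomial-size MCF relaxation whose integrality gap is $O((\log\log Q)^2)$ for all non-decreasing concave load costs that satisfy the triangle inequality. The proof is an approximation algorithm with the same ratio. By comparison, the formulations of Letchford and Salazar-González can have gap $\Omega(\sqrt n)$ with $Q=n$. Second, we prove that it is strongly $\mathcal{NP}$-hard to approximate the asymmetric model of Kara et al., with an unlimited fleet, within any constant. Third, we show without any complexity assumption that the set partitioning relaxation has gap $\Omega(\log\log\log Q)$ in that model. We do not determine the exact order of growth between the two bounds.

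Section 2 reviews earlier work. Section 3 introduces the formulation and Section 4 rounds it. Section 5 proves the negative results, and Section 6 lists what remains open.

Our notation is as follows. The complete digraph $G=(V,A)$ has depot $0$ and customer set $V_c=\{1,\dots,n\}$. Demands $q_k$ and the capacity $Q$ are integers with $1\le q_k\le Q$. Any number of vehicles may be used, and each customer is served by one of them. A vehicle leaves the depot with the total demand of its route and returns empty. Traversing $(i,j)$ with load $\lambda$ costs $c_{ij}(\lambda)\ge0$, which can be evaluated in polynomial time. We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$, and $x(F)$ for the sum of $x$ over an arc set $F$.

Two assumptions apply throughout:

- Each $c_{ij}$ is non-decreasing and concave on $[0,\infty)$.
- For every $\lambda$, the numbers $c_{ij}(\lambda)$ satisfy the triangle inequality.

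Both hold if each road has a non-negative, non-decreasing affine cost and vehicles take the cheapest path for their current load. The first gives
$$c_{ij}(\mu\lambda)\le\mu\,c_{ij}(\lambda)\qquad(\mu\ge1).\tag{1}$$
The second lets us describe a route as a closed walk with deliveries at specified visits, since the walk can be shortcut between consecutive deliveries. The *gross-weight model* is the special case $c_{ij}(\lambda)=\ell_{ij}(w+\lambda)$, where $\ell$ is an asymmetric metric and $w$ is the weight of an empty vehicle.

## 2. Literature review

Subsection 2.1 covers formulations and Subsection 2.2 covers worst-case results. Subsection 2.3 states the two theorems that we use and credits the techniques that we borrow.

### 2.1. Flow and set partitioning formulations

The flow formulations have binary arc variables $x_{ij}$ satisfying
$$x(\delta^+(i))=x(\delta^-(i))=1\qquad(i\in V_c).\tag{2}$$
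Formulation MCF2b of Letchford and Salazar-González (2015) adds, for each customer $k$, a unit flow $f^k$ from $0$ to $k$ and a unit flow $g^k$ from $k$ to $0$. Neither flow enters its source or leaves its sink. With $q_0=0$, the other constraints are
$$f^k+g^k\le x,\qquad f^k(\delta^+(i))=g^i(\delta^-(k))\qquad(i,k\in V_c,\ i\ne k),$$
$$\sum_{k\in V_c\setminus\{i,j\}}q_k(f^k_{ij}+g^k_{ij})\le(Q-q_i-q_j)x_{ij}\qquad((i,j)\in A).$$
Their strongest formulation, MCF2K, also distributes $x_{ij}$, for $i,j\in V_c$, over the customer sets of demand at most $Q$ that contain $i$ and $j$. For each other customer $k$, the sets containing $k$ must have total weight $f^k_{ij}+g^k_{ij}$. In the gross-weight model, the objective for these formulations is
$$\sum_{(i,j)\in A}\ell_{ij}\Big(wx_{ij}+\sum_kq_kf^k_{ij}\Big).\tag{3}$$

The *set partitioning* (SP) relaxation (Balinski & Quandt, 1964) gives a weight $z_r\ge0$ to each feasible elementary route $r$. The routes serving any one customer must have total weight 1. Each route is charged its exact load-dependent cost.

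Another approach indexes arc variables by load. Fukasawa, He, and Song (2016) do this for the gross-weight model, and Gouveia, Leitner, and Ruthmair (2019) survey layered formulations in general. Yarkony et al. (2026) use aggregated arc flows to strengthen compact formulations. Our formulation is of the layered kind, with logarithmically many layers.

### 2.2. Worst-case results

When costs do not depend on load, tour partitioning (Haimovich & Rinnooy Kan, 1985; Altinkemer & Gavish, 1987) reduces the CVRP to the travelling salesman problem (TSP), up to a constant factor. Svensson, Tarnawski, and Végh (2020) gave a constant-factor algorithm for the asymmetric TSP. For the symmetric gross-weight model, constant factors are due to Gaur, Mudgal, and Singh (2013).

With unit demands and $w=0$, the gross-weight objective is the sum of the arrival times, or *latency*. For one vehicle in an asymmetric metric, Friggstad, Salavatipour, and Svitkina (2013) obtained ratio $O(\log n)$. Friggstad and Swamy (2022) obtained a constant ratio in quasi-polynomial time, and Blauth and Mousavi (2025) did so in polynomial time.

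For an unlimited fleet with asymmetric load-dependent costs, we know of no earlier sublogarithmic guarantee and no earlier super-constant hardness result.

### 2.3. Tools

The first result is the LP-relative approximation theorem for the asymmetric TSP (Svensson et al., 2020), with the constant of Vygen (2026). The version with non-terminal nodes follows by splitting them off in the metric closure (Frank, 1989; Jackson, 1988).

**Theorem A.** *Consider a digraph with non-negative arc costs, a root and a set of terminals. Let $Y$ be a circulation with $Y(\delta^-(S))\ge1$ whenever $S$ contains a terminal but not the root. One can find in polynomial time a closed walk through the root and all terminals that costs at most $\alpha=15$ times as much as $Y$.*

The second is the hardness of dominating set in bounded-degree graphs, in its gap form (Chlebík & Chlebíková, 2008, building on Trevisan, 2001).

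**Theorem B.** *For every constant $K$ there is a degree bound for which the following is $\mathcal{NP}$-hard. Given a graph obeying that bound and a positive integer $\tau$, distinguish whether its smallest dominating set has size at most $\tau$ or more than $K\tau$.*

Several of our techniques have precedents. Concave costs are reduced to powers of two by Goel and Estrin (2005). Dyadic decompositions of an index range appear in inventory routing (Bosman & Olver, 2020). Recursive constructions for slowly growing hardness are used by Chuzhoy and Naor (2006) and Chuzhoy, Gupta, Naor, and Sinha (2008). Random copies are used to suppress unintended paths by Andrews (2004).

## 3. A layered multi-commodity flow formulation

Subsection 3.1 shows why a new formulation is needed. Subsection 3.2 defines it, and Subsection 3.3 compares it with set partitioning.

### 3.1. The gap of MCF2b and MCF2K

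**Proposition 1.** *With objective (3), the relaxations of MCF2b and MCF2K have integrality gap at least $\sqrt{n/8}$, even for unit demands, $w=1$ and $Q=n\ge2$.*

**Proof.** Let arcs into the depot have length $n$ and all other arcs length 1. A route with $r$ customers costs at least $n+r^2/2\ge r\sqrt{2n}$. So the optimum is at least $n\sqrt{2n}$.

Set $x_{ij}=1/n$ on every arc. Let $f^k$ send $1/n$ along $(0,k)$ and along each path $0,i,k$, and let $g^k$ be its reverse. For MCF2K, put all of $x_{ij}$ on the set $\{i,j\}$. Both sides of each coupling equation equal $1/n$. The capacity constraints are tight on depot arcs and have left-hand side zero elsewhere. The point is therefore feasible, and its cost is at most $4n$. □

In this example every commodity takes a short path, although the single fractional vehicle makes $n$ stops. To rule this out, we track the order of magnitude of each vehicle's load.

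### 3.2. The formulation

Let $m=\lceil\log_2Q\rceil$. The *layered graph* has the root $0$ and a node $(k,s)$ for each $k\in V_c$ and each *layer* $s\in\{0,\dots,m\}$. Layer $s$ represents load $2^s$. There are two kinds of arcs, with costs $\hat c$:

- For $(i,j)\in A$ with $j\ne0$, the *travel arc* $a^s_{ij}$ goes from $(i,s)$ to $(j,s)$ and costs $c_{ij}(2^s)$. Here $(0,s)$ means the root.
- For $s\ge1$, the *drop arc* $d_{ks}$ goes from $(k,s)$ to $(k,s-1)$ and is free. The drop arc $d_{k0}$ goes from $(k,0)$ to the root and costs $c_{k0}(0)$.

A *trip* is a closed walk that meets the root only at its two ends. It starts in some layer and descends through all lower layers. Its part within one layer, excluding the root, is a *run*. A run may be a single node, and is always followed by a drop arc.

Divide the load range into *bands* $I_0=[0,1]$ and $I_t=[2^{t-1},2^t]$ for $1\le t\le m$. Let $\Delta_t$ be the length of $I_t$, so that $\sum_{t\le s}\Delta_t=2^s$. The variable $y_{kt}$ represents the fraction of $q_k$ that is unloaded while the load lies in $I_t$. Commodity $k$ must deliver this fraction to the two ends of $d_{kt}$, and $y'_{kt}$ is the part delivered to the lower end. We fix $y'_{k0}=y'_{k,m+1}=0$ and write
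$$p_{ks}=y_{ks}-y'_{ks}+y'_{k,s+1}.$$

Formulation MCFL minimises $\hat c\cdot X$ over binary $x$ satisfying (2), non-negative circulations $X$ in the layered graph, and continuous $y,y',F$ satisfying
$$\sum_sX(a^s_{ij})=x_{ij},\qquad\sum_s2^sX(a^s_{ij})\le Qx_{ij}\qquad((i,j)\in A,\ j\ne0),\tag{4}$$
$$X(d_{k0})=x_{k0},\qquad\sum_ty_{kt}=1\qquad(k\in V_c),\tag{5}$$
$$\Delta_tX(d_{kt})=q_ky_{kt},\qquad0\le y'_{kt}\le y_{kt}\qquad(k\in V_c,\ 0\le t\le m),\tag{6}$$
$$F^k(\delta^-(v))-F^k(\delta^+(v))=\begin{cases}p_{ks}&\text{if }v=(k,s)\\0&\text{otherwise}\end{cases}\qquad(k\in V_c,\ v\ne0),\tag{7}$$
$$0\le F^k\le X\qquad(k\in V_c).\tag{8}$$
It has $O(n^3(m+1))$ variables and constraints. Its LP relaxation satisfies
$$X(d_{kt})\le1,\qquad\sum_{s=\max(a-1,0)}^{b}p_{ks}\ \ge\ \sum_{t=a}^{b}y_{kt}\quad(0\le a\le b\le m).\tag{9}$$
The first inequality holds because only one unit of $X$ enters the set of copies of $k$. The second follows from the definition of $p$.

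### 3.3. Comparison with set partitioning

**Proposition 2.** *Every solution of the SP relaxation yields a solution of the relaxation of MCFL with the same arc values $x$ and no greater cost. In particular, MCFL gives a valid lower bound.*

**Proof.** Fix a route and choose $\theta$ uniformly from $[1/2,1)$. Place an arc with load $\lambda\ge1$ in the layer numbered $|\{t\ge1:\theta2^t<\lambda\}|$. Join these arcs by drop arcs to form a trip. If $s$ is the layer of an arc with load $\lambda$, then $\mathbb E[2^s]=\lambda$. By concavity, the expected cost of the trip is at most the cost of the route.

Suppose that the route reaches $k$ with load $\lambda_k$. Let $q_ky_{kt}$ be the length of $[\lambda_k-q_k,\lambda_k]\cap I_t$. The trip uses $d_{kt}$ with probability $q_ky_{kt}/\Delta_t$.

If $y_{kt}>0$ and $t\ge1$, then $\lambda_k>2^{t-1}$ and $\lambda_k-q_k<2^t$. So, for every $\theta$, the trip visits $(k,t)$ or $(k,t-1)$. If $y_{k0}>0$, then $k$ is the last customer and the trip visits $(k,0)$. In either case, send $y_{kt}$ units of commodity $k$ along the trip to such a node. The total sent is 1, so (8) holds.

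Now take expectations over $\theta$, and add the resulting vectors with the route weights $z_r$. □

**Proposition 3.** *If all $c_{ij}$ are affine, then MCFL is an exact formulation.*

**Proof.** Let $x$ be integral. Constraints (7) and (8) exclude subtours. Put $\lambda_{ij}=\sum_s2^sX(a^s_{ij})$ and $\lambda_{i0}=0$. Multiply the conservation equation at $(k,s)$ by $2^s$ and sum over $s$. This gives
$$\lambda(\delta^-(k))-\lambda(\delta^+(k))=\sum_t\Delta_tX(d_{kt})=q_k.$$
Hence $\lambda_{ij}$ is the true load, which is at most $Q$ by (4). For affine costs the objective is then the true cost. Proposition 2 gives the converse. □

## 4. Rounding the relaxation

Put
$$H=\lceil\log_2(m+1)\rceil+1,\qquad\eta=\frac1{3H}.$$
Thus $H=O(\log\log Q)$ as $Q$ grows.

**Theorem 1.** *Let the costs be non-decreasing and concave in the load, and satisfy the triangle inequality at every load. From a solution of value $Z$ to the relaxation of MCFL, one can compute in polynomial time a feasible set of routes of cost at most $4000H^2Z$.*

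We fix such a solution for the whole section. Call customer $k$ *concentrated* if $y_{kt}\ge\eta$ for some $t$, and *spread* otherwise.

For both kinds of customer, Theorem A supplies cheap trips that visit them in suitable layers. The difficulty is that one trip may collect far more demand than its layers represent. For concentrated customers, we pass the excess to vehicles obtained by rounding $X$. For spread customers, we show that new vehicles are affordable. The capacity $Q$ is ignored until Subsection 4.4.

### 4.1. Three lemmas

**Lemma 1.** *Let $\varphi$ be a non-decreasing map from layers to layers with $\varphi(s)\le s+1$. Suppose that each customer $k$ in a set $U$ has a layer $s_k$ with $\sum_{s:\varphi(s)=s_k}p_{ks}\ge\eta$. Then one can find in polynomial time trips of total $\hat c$-cost at most $2\alpha Z/\eta$ that visit $(k,s_k)$ for all $k\in U$.*

**Proof.** Map $(k,s)$ to $(k,\varphi(s))$ and fix the root. Map each travel arc to the corresponding travel arc. Map each drop arc to the path of drop arcs, possibly empty, between the images of its ends. The image of $X$ is a circulation, and it costs at most $2Z$ by (1) and monotonicity.

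The image of $F^k$ lies below this circulation, has the root as its only source, and delivers at least $\eta$ to $(k,s_k)$. So the circulation, divided by $\eta$, satisfies the hypothesis of Theorem A. Cut the resulting closed walk at its visits to the root. □

The next lemma is ordinary tour partitioning. For $T>0$, define
$$r_k(T)=\frac{c_{0k}(T)+c_{k0}(0)}{T}.$$

**Lemma 2.** *Given a sequence of customers and $T>0$, one can mark some of them in polynomial time so that every stretch of consecutive unmarked customers has demand at most $T$, and*
$$\sum_{k\ \mathrm{marked}}\big(c_{0k}(q_k)+c_{0k}(T)+2c_{k0}(0)\big)\le2\sum_kq_kr_k(T).\tag{10}$$

**Proof.** Lay the demands consecutively on a line. Mark the customers whose intervals meet $\theta+T\mathbb Z$, with $\theta$ uniform in $[0,T)$. The stretches then have demand at most $T$.

Customer $k$ is marked with probability $\min(1,q_k/T)$. By monotonicity and (1), this probability times $c_{0k}(q_k)$ is at most $(q_k/T)c_{0k}(T)$. So (10) holds in expectation. There are only $O(n)$ different outcomes, and we take the best. □

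For each marked $k$, the left-hand side of (10) pays for three things: a route serving $k$ alone, a journey from the depot to $k$ with load at most $T$, and an empty return from $k$. The third lemma bounds the right-hand side.

**Lemma 3.** *Let $\mathcal J$ be a set of pairs $(k,t)$. Suppose that numbers $T_k>0$ and $\varepsilon_t\ge0$ satisfy $2^t\le\varepsilon_tT_k$ for all $(k,t)\in\mathcal J$. Then*
$$\sum_{(k,t)\in\mathcal J}q_ky_{kt}\,r_k(T_k)\le\Big(2+\sum_{t=0}^m\varepsilon_t\Big)Z.$$

**Proof.** Decompose $X$ into weighted simple cycles. Any cycle $P$ containing a drop arc is a trip. Let $\hat c_s(P)$ be the cost of its travel arcs in layer $s$.

Suppose that $P$ uses $d_{kt}$, where $(k,t)\in\mathcal J$. Before this arc, $P$ gives a walk from $0$ to $k$ in layers $s\ge t$. The rest of $P$ gives a walk from $k$ to $0$. Since $c_{ij}(T_k)\le(1+T_k/2^s)c_{ij}(2^s)$, the triangle inequality yields
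$$c_{0k}(T_k)+c_{k0}(0)\le\hat c(P)+T_k\sum_{s\ge t}2^{-s}\hat c_s(P).$$
Therefore
$$2^tr_k(T_k)\le\varepsilon_t\hat c(P)+\sum_{s\ge t}2^{t-s}\hat c_s(P).$$
The trip uses at most one drop arc for each $t$, so these right-hand sides sum to at most $(2+\sum_t\varepsilon_t)\hat c(P)$. Sum over the cycles with their weights, and use $q_ky_{kt}\le2^tX(d_{kt})$ from (6). □

### 4.2. Concentrated customers

**Proposition 4.** *Ignoring capacity, routes serving the concentrated customers at cost at most $(12H+216\alpha H^2)Z$ can be found in polynomial time.*

**Proof.** For each concentrated $k$, fix $t(k)$ with $y_{k,t(k)}\ge\eta$. We treat the customers with $t(k)$ even. The odd ones are treated separately in the same way.

Let $\varphi$ round each layer up to an even number, capped at $m$. By (9) and Lemma 1, we find trips of cost $\Gamma\le2\alpha Z/\eta$ that visit all the nodes $(k,t(k))$. Assign each customer to one such visit.

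*Step 1: groups.* Consider a run in layer $t$. By (6) and (9), every customer assigned to it satisfies
$$q_k\le\Delta_t/\eta,\qquad X(d_{kt})\ge\eta q_k/\Delta_t.$$
Scan these customers in order, and close a group whenever its demand reaches $\Delta_t/\eta$. This gives *full* groups $C_1,\dots,C_N$, where $N\ge0$, and a possibly empty remainder $C_{N+1}$. Every group has demand at most $2\Delta_t/\eta$. Every full group satisfies $\sum_{k\in C_j}X(d_{kt})\ge1$.

*Step 2: one vehicle for each full group.* For every full group $C$ of every run, add a free arc $(u_C,v_C)$ between two new nodes. For each $k\in C$, add a free arc from $(k,t)$ to $u_C$, and an arc of cost $\hat c(d_{kt})$ from $v_C$ to the head of $d_{kt}$.

By Step 1, we can divert exactly one unit of $X$ through each arc $(u_C,v_C)$ without changing the cost. Integrality of network flows gives an integral circulation $Y$, of cost at most $Z$, with exactly one unit on each of these arcs.

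In $Y$, the unit for $C_j$ arrives from a node $(e_j,t)$ and leaves for the head of an arc $d_{o_j,t}$, where $e_j,o_j\in C_j$. This is not yet a physical movement, and $o_j$ may even precede $e_j$ on the run.

*Step 3: reconnection.* Delete the added arcs from $Y$. Add two copies of every trip, and delete from these copies every run together with its following drop arc.

Now consider one run. Let $e_{-1}=e_0$ be its first position, and let $o_{N+1}=o_{N+2}$ be its last. For $j=-1,\dots,N$, add a *link* that follows the run from $e_j$ to $o_{j+2}$ and then takes the drop arc there. Each link moves forwards along the run. The link from $e_{j-1}$ to $o_{j+1}$ passes all of $C_j$, and we let it serve that group, for $j=1,\dots,N+1$.

The links have the same multisets of initial and final nodes as the deleted pieces. So flow conservation is restored. Each arc of a run lies on at most three links. The drop arcs at $o_1,\dots,o_N$ were already paid for in $Y$. The total $\hat c$-cost is therefore at most $Z+3\Gamma$.

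*Step 4: loads.* Regard each link as a single arc, and decompose the circulation into simple cycles. Discard the cycles without links. Each remaining cycle contains a drop arc, and so expands to a trip. Since a link ends by leaving its layer, this trip contains at most one link from each layer.

On a travel arc of layer $s$, its load is thus at most
$$\sum_{t\le s}2\Delta_t/\eta=(2/\eta)2^s.$$
It returns to the depot empty. By (1), the true cost of all these trips is at most
$$(2/\eta)(Z+3\Gamma)\le(6H+108\alpha H^2)Z.$$
The odd case doubles this amount. □

### 4.3. Spread customers

**Proposition 5.** *Ignoring capacity, routes serving the spread customers at cost at most $(30\alpha H^2+18)Z$ can be found in polynomial time.*

**Proof.** For spread $k$, let $b_k$ be the largest index with $\sum_{t\ge b_k}y_{kt}\ge1/3$. The bands above $b_k$ have total share less than $1/3$. Any $H$ bands also have total share less than $H\eta=1/3$. Hence $b_k\ge H$ and
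$$\sum_{t\le b_k-H}y_{kt}>\frac13.\tag{11}$$

By (9), $\sum_{s\ge b_k-1}p_{ks}\ge1/3$. Since $2^{H-1}\ge m+1$, the layers $s\ge b_k-1$ lie in $\{b_k-1,\dots,2^{H-1}-1\}$. This set is a disjoint union of at most $H$ intervals of the form
$$\{j2^i,\dots,(j+1)2^i-1\},\qquad0\le i<H.$$
One of them has total $p_k$-value at least $\eta$. Let $s_k\ge b_k-1$ be its smallest member, and let $2^{i_k}$ be its size.

For each $i<H$, apply Lemma 1 to the customers with $i_k=i$, using $\varphi(s)=2^i\lfloor s/2^i\rfloor$. Altogether we obtain trips of cost $\Gamma\le6\alpha H^2Z$ that visit every $(k,s_k)$. Assign each customer to one such visit.

Apply Lemma 2 with $T=2^s$ to the customers of each run in layer $s$. Serve them as follows:

- Each marked customer gets its own route.
- The stretch between two consecutive marked customers gets a new vehicle. It goes from the depot to the first marked customer, follows the run to the second, and returns.
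- The at most two other stretches stay on the original trip.

An original trip now has load at most $4\cdot2^s$ in layer $s$, so these trips cost at most $4\Gamma$. The new vehicles use each arc of a run at most once, with load at most $2^s$, which costs at most $\Gamma$. By (10), everything else costs at most $2\sum_kq_kr_k(2^{s_k})$.

If $t\le b_k-H$, then
$$2^t\le2^{s_k+1-H}\le2^{s_k}/(m+1).$$
Apply Lemma 3 to these pairs $(k,t)$, with $T_k=2^{s_k}$ and $\varepsilon_t=1/(m+1)$. Together with (11), it gives $\sum_kq_kr_k(2^{s_k})\le9Z$. The total cost is at most $5\Gamma+18Z$. □

### 4.4. Restoring the capacity

**Proof of Theorem 1.** Apply Lemma 2 with $T=Q$ to each route from Propositions 4 and 5. Serve each marked customer alone. Cut the route at the marked customers, and join the cut ends to the depot. Each piece serves a stretch of demand at most $Q$, and no arc of the old route carries more load than before.

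The added cost is at most $2\sum_kq_kr_k(Q)$. Apply Lemma 3 to all pairs, with $T_k=Q$ and $\varepsilon_t=2^t/Q$. Since $\sum_t\varepsilon_t<4$, the added cost is at most $12Z$. The final cost is at most
$$(246\alpha H^2+12H+30)Z\le4000H^2Z.\qquad\square$$

By Proposition 2, the same bound holds for the integrality gap of the SP relaxation. A limit on the fleet can also be handled, if it may be exceeded.

**Corollary 1.** *Suppose that the relaxation of MCFL has a solution with $x(\delta^-(0))\le K$ and value at most $Z$, where $Z>0$. Then one can find in polynomial time at most $8000H^2K$ feasible routes that serve all customers at cost at most $8000H^2Z$.*

**Proof.** Add $Z/K$ to the cost of every arc into the depot. Both assumptions on the costs still hold, and the solution now has value at most $2Z$. Apply Theorem 1. □

## 5. No constant factor is possible

In this section we build gross-weight instances from set systems. A set system is hard to cover for vehicles that must finish at prescribed places, and Subsection 5.1 gives a network with this property. In our problem all vehicles finish at the depot, so Subsection 5.2 uses tolls to penalise vehicles that finish at the wrong place. The penalty is small, but it accumulates under recursion. Subsection 5.3 expresses the tolls as load-dependent costs.

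Fix positive integers $C$ and $\tau$, and a set system with element set $E$. Each element lies in at least one and at most $\rho$ sets, where $\rho\ge2$. The elements are coloured with $\chi$ colours, so that elements of a common set have different colours.

A *$g$-fold cover* is a list of $g\tau$ sets, with repetition allowed, that contains every element at least $g$ times. We call the system *hard to cover* if no $(4C+1)\tau$ or fewer sets cover $E$. Put
$$\beta=4^{-\rho-2},\qquad J=4\rho/\beta,\qquad L=\chi J,\qquad B=2\rho^{4L}/\beta.$$
Write $[B]=\{0,\dots,B-1\}$. There are $L$ *stages*, numbered $1,\dots,L$, and each colour is given to $J$ of them.

### 5.1. Mixers

We use permutations $\pi_{l,i}$ of $[B]$, one for each stage $l$ and each $i\in\{1,\dots,\rho\}$. A *switching sequence* is a sequence $b_0,\dots,b_L$ in which step $l$ either leaves the value alone or makes a *switch*
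$$b_l=\pi_{l,j}^{-1}\pi_{l,i}(b_{l-1})\qquad(i\ne j).$$
Call $b$ *exceptional* if some sequence with at least one switch starts and ends at $b$. Call $v\in[B]$ *spoilt at stage $l$* if $v=\pi_{l,i}(b_{l-1})$ for some $i$ and some sequence whose first value is exceptional.

**Lemma 4.** *The permutations can be chosen so that:*

*(a) for every colour and all $A_1,\dots,A_\rho\subseteq[B]$ of size at least $B/2$, some stage $l$ of that colour has $|\bigcap_i\pi_{l,i}(A_i)|\ge2\beta B$;*

*(b) at most $\beta B$ values are spoilt at each stage.*

**Proof.** Choose the permutations independently and uniformly. Fix $l$ and the sets $A_i$, and reveal the preimages of the first $B/4$ values one at a time. Whatever has been revealed so far, the next preimage under $\pi_{l,i}$ lies in $A_i$ with probability at least $1/4$. So the size of the intersection dominates a binomial variable with mean $(B/4)4^{-\rho}=4\beta B$.

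By Chernoff's bound, the size is below $2\beta B$ with probability at most $e^{-\beta B/2}$. All $J$ stages of a colour fail with probability at most $e^{-2\rho B}$. Thus (a) fails with probability at most $\chi2^{\rho B}e^{-2\rho B}<1/2$.

There are at most $\rho^{2L}$ patterns of switches. A pattern with at least one switch defines a uniformly random permutation, which has one fixed point in expectation. So, with probability at least $1/2$, at most $2\rho^{2L}$ values are exceptional. Each spoils at most $\rho^{2L}$ values at a given stage, and $2\rho^{4L}=\beta B$. □

Fix such permutations. For each element $e$, number the sets containing it, and let $i(S,e)\le\rho$ be the number given to $S$.

A *mixer* has sources $s_b$ and sinks $t_b$ for $b\in[B]$. It has a *site* $(e,l,v)$ for each element $e$, each stage $l$ with the colour of $e$, and each $v\in[B]$. For each set $S$ and each $b$, the *lane* $(S,b)$ is a path from $s_b$ to $t_b$. It passes, in increasing order of $l$, through the sites
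$$\big(e,\ l,\ \pi_{l,i(S,e)}(b)\big),$$
where $e\in S$ and $l$ has the colour of $e$. The arcs of the mixer are those of the lanes.

Every path in the mixer meets at most one site per stage. Call a source–sink path *faithful* if it goes from $s_b$ to $t_b$ for some $b$.

**Lemma 5.** *Let the system be hard to cover. Suppose that a family of source–sink paths visits all sites of a mixer and has at most $2CB\tau$ faithful members. Then it has at least $\beta B\tau/L$ unfaithful members.*

**Proof.** A change of lane at a site changes the lane index by a switch. So a faithful path either is a lane, or starts at an exceptional index. In the second case it visits only sites $(e,l,v)$ with $v$ spoilt at stage $l$.

Call a set *heavy* if more than $B/2$ of its lanes belong to the family. There are at most $4C\tau$ heavy sets. More than $\tau$ elements lie in no heavy set, since otherwise $(4C+1)\tau$ sets would cover $E$.

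Take such an element $e$. Let $A_i$ consist of the indices of the lanes of its $i$th set that are not in the family, with $A_i=[B]$ if there is no $i$th set. By Lemma 4, at least $\beta B$ sites of $e$ are missed by all faithful members. Hence at least $\beta B\tau$ sites are missed in total. An unfaithful path visits at most $L$ of them. □

### 5.2. A recursive construction

For $h\ge0$, put $\kappa_h=\tau B^h$. We define an acyclic digraph $G_h$ with one source and one sink. Some of its arcs are *tolls*. Each toll and each site has a *class* in $\{0,\dots,B^h-1\}$.

The graph $G_0$ has $\tau$ sites. Each is entered by a toll from the source and has an arc to the sink. All classes are 0.

For $h\ge1$, the graph $G_h$ is a series of $CB\kappa_h+1$ *rounds*:

- Each round has $B$ disjoint *blocks*. Block $b\in[B]$ is a copy of $G_{h-1}$ with all classes increased by $bB^{h-1}$.
- Between consecutive rounds there are $B^{h-1}$ mixers, disjoint except for their sources and sinks. In each, $s_b$ is the sink of block $b$ in the earlier round, and $t_b$ is the source of block $b$ in the later round. Their sites have class $B^h-1$.
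- A new source is joined to the block sources of the first round. The block sinks of the last round are joined to a new sink.

Every source–sink path passes through one block in each round, and uses a toll in that block. Call a path *uniform* if, for some $\gamma$, all its tolls have class $\gamma$ and all its sites have class at least $\gamma$.

**Lemma 6.** *If the system has a $g$-fold cover, then there are $g\kappa_h$ uniform source–sink paths in $G_h$ that visit every site at least $g$ times.*

**Proof.** In $G_0$, take each of the $\tau$ paths $g$ times. For $h\ge1$, induction gives $B^{h-1}g\tau$ paths for block $b$. Match them one-to-one with the pairs consisting of a mixer number and an entry $S$ of the cover. Repeat each path in block $b$ of every round, and join the repetitions by lane $(S,b)$ of its mixer.

The new paths are uniform. In every mixer, each entry of the cover contributes all $B$ of its lanes. So every site is visited at least $g$ times. □

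A path is *timely* at a site if it visits the site without having first used a toll of greater class than the site. Let $\nu_h$ be the least size of a family of source–sink paths in $G_h$ that has a timely member at every site. Put $\varepsilon=\beta/(4L)$.

**Lemma 7.** *If the system is hard to cover, then $\nu_h\ge\min(C,1+\varepsilon h)\,\kappa_h$.*

**Proof.** Clearly $\nu_0=\tau$. Let $h\ge1$, and take such a family of size $\nu<C\kappa_h$. By induction, it suffices to prove
$$\nu\ge B\nu_{h-1}+\varepsilon\kappa_h.\tag{12}$$

For a given path, let $b_r$ be its block in round $r$. Call the path *active* in round $r$ if $b_r=\max_{r'\le r}b_{r'}$. An inactive path has already used a toll whose class exceeds every class in its current block. It is therefore timely nowhere in that round. So each round has at least $B\nu_{h-1}$ active paths.

Along one path, the running maximum of the $b_r$ increases at most $B-1$ times. There are $CB\kappa_h>\nu(B-1)$ pairs of consecutive rounds. Hence there is a pair $r,r+1$ at which no path's maximum increases. A path active in both of these rounds has $b_r=b_{r+1}$, and so crosses its mixer faithfully. At most $2(\nu-B\nu_{h-1})$ paths are therefore unfaithful between the two rounds.

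On the other hand, $\nu<B^{h-1}\cdot CB\tau$. So at least half of the $B^{h-1}$ mixers between these rounds receive at most $2CB\tau$ paths. By Lemma 5, the number of unfaithful paths is at least
$$\frac{B^{h-1}}2\cdot\frac{\beta B\tau}L=2\varepsilon\kappa_h.$$
Comparing the two counts proves (12). □

### 5.3. Hardness and the set partitioning gap

Take $h=C/\varepsilon$. Write $\kappa=\kappa_h$ and $M=B^h$, and let $N$ be the number of sites of $G_h$. There are at most $N$ tolls. Put
$$R=2C\kappa N^2,\qquad D=2N^2R^M,$$
so that $R^{M+1}=C\kappa D$.

The routing instance is defined as follows. The depot is the source of $G_h$. A toll of class $\gamma$ has length $R^\gamma$, and all other arcs of $G_h$ have length 0. A *return arc* of length $D$ goes from the sink to the source. At each site of class $\gamma$ there are $R^{M-\gamma}$ customers with unit demand. Finally, $\ell$ is the shortest-path metric, $w=1$ and $Q=n$.

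**Proposition 6.** *If the system has a $g$-fold cover, then the SP bound is at most $2\kappa D$. If it has a 1-fold cover, then so is the optimum. If it is hard to cover, then the optimum is at least $C\kappa D$.*

**Proof.** A uniform path with tolls of class $\gamma$ has length at most $NR^\gamma$, and passes at most $NR^{M-\gamma}$ customers. A route that follows it, serves any of those customers and returns empty costs at most
$$NR^\gamma(1+NR^{M-\gamma})+D\le2D.$$
Assign each customer to exactly $g$ of the paths from Lemma 6, and give each resulting route weight $1/g$. This proves the first two claims.

For the third, expand the routes of any solution into walks in the digraph. Cut these walks at the return arc, to obtain source–sink paths. If there are at least $C\kappa$ paths, then the return arc alone costs at least $C\kappa D$.

Otherwise, by Lemma 7, there is a site at which no path is timely. Let $\gamma$ be its class. The demand of each of its $R^{M-\gamma}$ customers is carried over a toll of length at least $R^{\gamma+1}$. This costs at least $R^{M+1}=C\kappa D$. □

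**Theorem 2.** *For every constant, it is $\mathcal{NP}$-hard to approximate the optimal value of the asymmetric gross-weight model with an unlimited fleet within that constant. This holds with unit demands, $w=1$, $Q=n$ and integer metric distances bounded by a polynomial in $n$.*

**Proof.** Fix $C$ and apply Theorem B with $K=4C+1$. Take the vertices as elements and the closed neighbourhoods as sets. Since the degree is bounded, $\rho$ is a constant, and greedy colouring gives a constant $\chi$. Thus $L$, $B$, $h$ and $M$ are constants, and the permutations of Lemma 4 can be found by exhaustive search.

The recursion has constant depth, so $N$ is polynomial in the size of the graph. The same is then true of $R$, $D$ and $n\le NR^M$. Also $n\ge R^M\ge N$, so the distances are polynomial in $n$. By Proposition 6, the optimum is at most $2\kappa D$ in one case of Theorem B and at least $C\kappa D$ in the other. The constant $C$ was arbitrary. □

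Consequently, unless $\mathcal P=\mathcal{NP}$, no relaxation that can be constructed and solved in pseudo-polynomial time has a bounded integrality gap. The SP relaxation with elementary routes is not known to be of this kind, so it needs a separate argument.

**Theorem 3.** *There are asymmetric gross-weight instances with unit demands, $w=1$ and arbitrarily large $Q=n$ on which the SP relaxation and the relaxation of MCFL both have integrality gap $\Omega(\log\log\log Q)$.*

**Proof.** Let $\rho=8C+2$ and $\tau=2$. Take $2\rho$ sets, and for each choice of $\rho$ of them an element that lies in exactly those sets. Give every element its own colour, so that $\chi\le4^\rho$.

The list of all sets is a $\rho$-fold cover. Any $\rho=(4C+1)\tau$ sets miss an element, so the system is also hard to cover. By Propositions 2 and 6, both gaps are at least $C/2$.

It remains to bound $n$. Each of $L$, $h$, $\log B$ and $\log M$ is at most $2^{O(C)}$. If $N_j$ is the number of sites of $G_j$, then
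$$N_j\le(CB\kappa_j+1)\big(BN_{j-1}+B^j|E|L\big).$$
Hence $\log N$ and $\log R$ are also at most $2^{O(C)}$. Finally,
$$\log n\le\log N+M\log R\le2^{2^{O(C)}},$$
which gives $C=\Omega(\log\log\log n)$. □

The construction also shows that the constant ratio known for single-vehicle latency does not extend to fleets of arbitrary size, even if the fleet may be enlarged by a constant factor.

**Corollary 2.** *Fix a positive integer $C$. Given an asymmetric metric with a depot, a fleet size $K$ and a number $Z$, it is $\mathcal{NP}$-hard to distinguish between two cases: $K$ vehicles can achieve total latency at most $Z$; or every solution with fewer than $CK$ vehicles has total latency at least $CZ$.*

**Proof.** Use the instances of Theorem 2, with $K=\kappa$ and $Z=\kappa D$. Given a 1-fold cover, each path from Lemma 6 contributes latency at most $N^2R^M\le D$.

Now let the system be hard to cover, and take fewer than $C\kappa$ vehicles. Keep each vehicle's walk up to its first use of the return arc, extending it to the sink if necessary. By Lemma 7, none of these paths is timely at some site, say of class $\gamma$. Every customer there is reached after a toll of greater class or after the return arc. Its latency is thus at least $R^{\gamma+1}$, and the total is at least $R^{M+1}=CZ$. □

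## 6. Conclusion

For asymmetric concave load costs satisfying the triangle inequality, a polynomial-size MCF relaxation is always within a factor $O((\log\log Q)^2)$ of the optimum. A constant factor is impossible for set partitioning, and also for every pseudo-polynomial method unless $\mathcal P=\mathcal{NP}$.

These results are theoretical. We have not tested MCFL computationally or tried to reduce the constant in Theorem 1. The negative results need loads far greater than the weight of an empty vehicle. If $Q/w$ is bounded, ignoring the load in the gross-weight model loses only a factor $1+Q/w$.

The main open question is the true gap of MCFL, which lies between $\Omega(\log\log\log Q)$ and $O((\log\log Q)^2)$. It would also be of interest to know whether a constant factor is possible when costs are symmetric but the dependence on load varies from arc to arc.

## References

Altinkemer, K., & Gavish, B. (1987). Heuristics for unequal weight delivery problems with a fixed error guarantee. *Operations Research Letters*, 6, 149–158.

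Andrews, M. (2004). Hardness of buy-at-bulk network design. In *Proceedings of FOCS 2004*.

Balinski, M. L., & Quandt, R. E. (1964). On an integer program for a delivery problem. *Operations Research*, 12, 300–304.

Bektaş, T., & Laporte, G. (2011). The pollution-routing problem. *Transportation Research Part B*, 45, 1232–1250.

Blauth, J., & Mousavi, R. (2025). A constant-factor approximation for directed latency. arXiv:2512.15473.

Bosman, T., & Olver, N. (2020). Improved approximation algorithms for inventory management problems. In *Proceedings of IPCO 2020*.

Chlebík, M., & Chlebíková, J. (2008). Approximation hardness of dominating set problems in bounded degree graphs. *Information and Computation*, 206, 1264–1275.

Chuzhoy, J., Gupta, A., Naor, J., & Sinha, A. (2008). On the approximability of some network design problems. *ACM Transactions on Algorithms*, 4(2).

Chuzhoy, J., & Naor, J. (2006). New hardness results for congestion minimization and machine scheduling. *Journal of the ACM*, 53, 707–721.

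Frank, A. (1989). On connectivity properties of Eulerian digraphs. *Annals of Discrete Mathematics*, 41, 179–194.

Friggstad, Z., Salavatipour, M. R., & Svitkina, Z. (2013). Asymmetric traveling salesman path and directed latency problems. *SIAM Journal on Computing*, 42, 1596–1619.

Friggstad, Z., & Swamy, C. (2022). A constant-factor approximation for directed latency in quasi-polynomial time. *Journal of Computer and System Sciences*, 126, 44–58.

Fukasawa, R., He, Q., & Song, Y. (2016). A branch-cut-and-price algorithm for the energy minimization vehicle routing problem. *Transportation Science*, 50, 23–34.

Gaur, D. R., Mudgal, A., & Singh, R. R. (2013). Routing vehicles to minimize fuel consumption. *Operations Research Letters*, 41, 576–580.

Goel, A., & Estrin, D. (2005). Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk. *Algorithmica*, 43, 5–15.

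Gouveia, L., Leitner, M., & Ruthmair, M. (2019). Layered graph approaches for combinatorial optimization problems. *Computers & Operations Research*, 102, 22–38.

Haimovich, M., & Rinnooy Kan, A. H. G. (1985). Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10, 527–542.

Jackson, B. (1988). Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. *Journal of Graph Theory*, 12, 429–436.

Kara, I., Kara, B. Y., & Yetis, M. K. (2007). Energy minimizing vehicle routing problem. In *Combinatorial optimization and applications*, LNCS 4616 (pp. 62–71). Springer.

Letchford, A. N., & Salazar-González, J.-J. (2015). Stronger multi-commodity flow formulations of the Capacitated Vehicle Routing Problem. *European Journal of Operational Research*, 244, 730–738.

Svensson, O., Tarnawski, J., & Végh, L. A. (2020). A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6).

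Trevisan, L. (2001). Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC 2001*.

Vygen, J. (2026). Better approximation guarantee for Asymmetric TSP. arXiv:2603.14334.

Yarkony, J., van Hoeve, W.-J., Karahalios, A., Karyamsetty, M., Khalilpourazari, S., Rousseau, L.-M., & Zhu, X. (2026). Strengthening compact vehicle routing formulations through arc-flow aggregation and refinement. arXiv:2611.20310.
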